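# An Exponential Lower Bound for Stable Abs-Normal Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method by successive piecewise linearization has unambiguous iterates near a root if the absolute value equation of the model at that root is uniquely solvable. This condition, like the related notions of stable coherent orientation, depends on the abs-normal form that represents the model. We ask whether a bijective model can be rewritten to satisfy it, and at what cost.

For all $n\ge3$ and $k\ge1$ we construct a piecewise linear homeomorphism of $\mathbb R^n$ that can be written with $2k+O(1)$ switching variables. Every representation of it that remains coherently oriented near the root under small perturbations of the offsets needs at least $2^k/17$. An exponential gap persists for maps whose Jacobians are arbitrarily close to rotations. It also holds in the plane, for representations with a uniquely solvable absolute value equation.

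We further show that a positively homogeneous piecewise linear homeomorphism has a stable representation exactly when it is linearly isotopic to a linear map. For $n\le4$ all such maps have one. For $n=5$ they all have one if and only if every orientation preserving diffeomorphism of the $4$-sphere is smoothly isotopic to the identity.

## 1 Introduction

This article concerns the piecewise linear (PL) systems that arise when an equation
$$F(x^*)=0,\qquad F:\mathbb R^n\to\mathbb R^n,$$
is solved by successive piecewise linearization. If $F$ is evaluated with smooth elementals and $s$ absolute values, its model $\lozenge_{x^*}F$ comes in *abs-normal form* (ANF) with $s$ switching variables [6, 7].

Radons, Lehmann, Streubel and Griewank [12] proved fast local convergence when this model is open near the root. They observed that nearby models may nevertheless have exponentially many roots. To exclude this they require that the ANF stay coherently oriented when its entries are perturbed. For $s\le n$ and a nonsingular smooth part, this is equivalent to unique solvability of an associated absolute value equation (AVE), and it makes the Newton sequence unique [12, Thms. 4.3, 4.4]. Unique solvability of the AVE is an open condition on the entries, so it keeps nearby models bijective for any $s$.

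These criteria, like those in [7, 16], test a given representation. The unstable example in [12, Sec. 4.3] is a redundant representation of the identity, and rewriting removes the instability. One might therefore hope to extend the uniqueness theorem to all locally bijective models by a preprocessing step. We show that this has an exponential cost, and that its very possibility depends on the topology of spheres.

In Section 2 we prove that the absolute values of a stable ANF can be switched off one at a time without losing local bijectivity. This characterizes the maps that have a stable form.

In Section 3 we show that each such step undoes only a bounded amount of twisting, whereas $O(k)$ absolute values can produce $2^k$ turns. This gives an unconditional exponential lower bound for local stability in every dimension $n\ge3$, and for unique solvability of the AVE in dimension two. The competing forms may have arbitrary real entries and any switching depth. For planar homeomorphisms that equal the identity outside a bounded set, a singly exponential increase is also sufficient.

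In Section 4 we ask whether a stable form of any size exists. For $n\le5$ we identify the obstruction with the smooth isotopy class of a diffeomorphism of $S^{n-1}$.

Several ingredients have precedents. The multi-affinity of the determinant is used in [7, Prop. 4.1]. Spirals obstruct short factorizations in Freedman and He [3] and short morphs of planar drawings in Alamdari et al. [1]. Measuring the twisting of a sphere map by the motion of four points is in the spirit of Gambaudo and Ghys [5]. Iterated folding is familiar from Telgarsky [15].

Linear isotopies in dimensions two and three are studied in [2, 14], and Kuiper [9] related spaces of simplexwise linear maps to smoothing theory. Our smoothing along a skeleton follows the scheme of Munkres [10]. We know of no earlier result separating the size of stable ANFs from that of arbitrary ones, or characterizing the maps that admit them.

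## 2 Stability and Linear Isotopies

### 2.1 Abs-Normal Forms

An ANF of a PL map $F:\mathbb R^n\to\mathbb R^n$ is a system
$$z=c+Zx+L|z|,\qquad F(x)=b+Jx+Y|z|,$$
where $z\in\mathbb R^s$ and $L$ is strictly lower triangular. We call $s$ its *size*. The form is *homogeneous* if $c=0$ and $b=0$. For $\sigma\in[-1,1]^s$ and $\Sigma=\operatorname{diag}(\sigma)$, replacing $|z|$ by $\Sigma z$ gives an affine map with linear part
$$J_\sigma=J+Y\Sigma(I-L\Sigma)^{-1}Z,\qquad
\det J_\sigma=\det\begin{bmatrix}I-L\Sigma&-Z\\ Y\Sigma&J\end{bmatrix}.$$
Each $\sigma_j$ enters only one column of the block matrix. The determinant is therefore multi-affine, and
$$\det J_{\sigma'}=\sum_{\sigma\in\{-1,1\}^s}\ \prod_{j=1}^s\frac{1+\sigma_j\sigma'_j}{2}\ \det J_\sigma
\qquad(\sigma'\in[-1,1]^s).\tag{1}$$

A PL map is *coherently oriented* if its Jacobians all have the same nonzero determinant sign. We use two known facts.

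* A PL map is a homeomorphism exactly when it is coherently oriented of degree $\pm1$ [12, Lem. 4.2].
* Let $g_1,\dots,g_N$ be the affine functions with which a scalar PL function agrees on open sets. Then that function is a maximum of minima of the $g_j$, with one minimum for each chamber of the arrangement $\{g_i=g_j\}$ [11].

We express maxima and minima by $\frac12(\alpha+\beta\pm|\alpha-\beta|)$. Fixing the signs $\sigma\in\{-1,1\}^s$ then selects one argument of each.

**Definition 2.1** (Regular and stable forms). An ANF is *regular* if the numbers $\det J_\sigma$, $\sigma\in\{-1,1\}^s$, are all positive or all negative. It is *stable at $x^*$* if at least one of the following holds on some fixed neighborhood of $x^*$:

1. $F$ remains coherently oriented under all sufficiently small perturbations of $c$;
2. $x^*\ne0$, and $F$ remains coherently oriented under all sufficiently small perturbations of $Z$.

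By (1), a regular form has nonsingular $J$. With $S=L-ZJ^{-1}Y$ one has $\det J_\sigma=\det J\cdot\det(I-S\Sigma)$. So regularity means that $J$ is nonsingular and the AVE $z-S|z|=\hat c$ has exactly one solution for every $\hat c$; see [12, Sec. 4.1].

A regular form is stable everywhere. Each of the five conditions of [12, Thm. 4.3], imposed with arbitrary $s$, implies stability at every $x^*\neq0$.

### 2.2 Removing the Switches

Homogeneous maps are always meant to be positively homogeneous of degree one. A homogeneous PL map is called *conical*. Near $x^*$, a PL map $F$ is a translate of its conical directional derivative $F'(x^*;\cdot)$. We call an ANF *nonnegative* if it is homogeneous and $\det J_\sigma\ge0$ for all $\sigma\in\{-1,1\}^s$.

**Lemma 2.2** (Localization). *Suppose that $F$ is positively oriented near $x^*$ and has an ANF of size $s$ that is stable at $x^*$. Then $F'(x^*;\cdot)$ has a nonnegative ANF of size at most $s$.*

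*Proof.* Put $z^*=z(x^*)$. Whenever $z_i^*\ne0$, replace $|z_i|$ by $\operatorname{sign}(z_i^*)z_i$ and eliminate $z_i$. In the variable $x-x^*$ this yields a homogeneous ANF of $F'(x^*;\cdot)$. Its matrices are the $J_\sigma$ with $\Sigma z^*=|z^*|$.

Fix such a $\sigma\in\{-1,1\}^s$. For $\varepsilon>0$ put $e=\varepsilon(\sigma-L\mathbf 1)$, where $\mathbf 1$ is the vector of ones. According to the kind of stability assumed, replace $c$ by $c+e$, or $Z$ by $Z+e\,x^{*\top}/\|x^*\|^2$. Since $|z^*+\varepsilon\sigma|=|z^*|+\varepsilon\mathbf 1$, the new switching vector at $x^*$ is $z^*+\varepsilon\sigma$. It has no zero entry, so the perturbed map is differentiable at $x^*$. Its Jacobian there tends to $J_\sigma$ as $\varepsilon\to0$.

For small $\varepsilon$ the perturbed map is coherently oriented on the given neighborhood. Its orientation is positive, because it has local degree one on a ball where $F$ is affine. Hence $\det J_\sigma\ge0$. ∎

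**Lemma 2.3** (Switching off). *Let $P$ be a positively oriented conical map with a nonnegative ANF, and let $Y_j$ be the columns of $Y$. Then all the maps*
$$P_{i,t}(x)=Jx+\sum_{j<i}Y_j|z_j(x)|+t\,Y_i|z_i(x)|,\qquad 1\le i\le s,\quad 0\le t\le1,\tag{2}$$
*are homeomorphisms.*

*Proof.* Consider an open set on which $|z|=\Sigma z$ for a fixed $\sigma\in\{-1,1\}^s$. Such sets have dense union, and $\det J_\sigma>0$ for each of them. By triangularity, the Jacobian of $P_{i,t}$ on this set is $J_{\sigma'}$, where
$$\sigma'=(\sigma_1,\dots,\sigma_{i-1},t\sigma_i,0,\dots,0).$$
All terms in (1) are nonnegative, and the term belonging to $\sigma$ is positive. So $P_{i,t}$ is positively oriented, and in particular vanishes only at the origin.

The maps (2) form a path from the linear map $J$ to $P$. They therefore all have degree one and are homeomorphisms. ∎

**Lemma 2.4** (Additional variables). *If $P\times\mathrm{id}_{\mathbb R}$ has a nonnegative ANF of size $s$, then $P$ has one of size at most $s$.*

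*Proof.* Let $e$ be the last unit vector. Freeze the signs of the nonzero entries of $z(e)$, as in Lemma 2.2. The result is a nonnegative ANF of $(P\times\mathrm{id})'(e;\cdot)=P\times\mathrm{id}$.

Each remaining matrix satisfies $J_\sigma e=(P\times \mathrm{id})(e)=e$, since $\Sigma z(e)=|z(e)|$. Deleting its last row and column thus preserves its determinant. Now set the last input to zero and delete the last output. ∎

### 2.3 A Criterion for Stable Representability

Two conical homeomorphisms are *linearly isotopic* if they are joined by a polygonal path in the vector space of conical maps that consists entirely of homeomorphisms.

**Theorem 2.5** (Criterion). *For a conical homeomorphism $P$ of $\mathbb R^n$ and $x^*\in\mathbb R^n$ the following are equivalent:*

1. *some PL map $F$ with $F'(x^*;\cdot)=P$ has an ANF that is stable at $x^*$;*
2. *$P$ is linearly isotopic to a linear map;*
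3. *$P$ has a regular homogeneous ANF.*

*Proof.* After a reflection we may assume that $P$ preserves orientation. Lemmas 2.2 and 2.3 give $1\Rightarrow2$, and a translation gives $3\Rightarrow1$.

Assume 2. The maps on the path are linear on the cones of one common fan, so their inverses are uniformly Lipschitz. By subdividing the path we obtain $P_0,\dots,P_r=P$, with $P_0$ linear, such that every Jacobian of
$$Q_j=P_j\circ P_{j-1}^{-1}$$
differs from $I$ by less than $\frac12$ in the maximum row sum norm.

Write each component of $Q_j$ in max-min form. In the resulting ANF, every row of every $J_\sigma$ is the corresponding row of some Jacobian of $Q_j$. Hence $\|J_\sigma-I\|_\infty<\frac12$ and $\det J_\sigma>0$. When ANFs are composed, their matrices $J_\sigma$ multiply. So $P=Q_r\circ\dots\circ Q_1\circ P_0$ has a regular homogeneous form. ∎

As a by-product we can determine when the restriction $s\le n$ is needed for the first equivalence in [12, Thm. 4.3].

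**Corollary 2.6.** *Let $n\ne2$ and let $s$ be arbitrary. If $F$ remains coherently oriented on $\mathbb R^n$ under small perturbations of $Z$, then it is bijective and remains so under small perturbations of $Z$. This is false for $n=2$.*

*Proof.* The case $n=1$ is clear, so let $n\ge3$. By Lemmas 2.2 and 2.3, $F$ is a local homeomorphism at every $x\ne0$. Hence $F'(0;\cdot)$ induces a covering map of $S^{n-1}$, which is simply connected. So $F$ is a local homeomorphism at $0$ as well. Being proper, it is bijective. The same argument applies to small perturbations of $Z$.

For $n=2$ take the coherently oriented even map
$$x\mapsto\Big(|x_1|-|x_2|,\ \tfrac12|x_1+x_2|-\tfrac12|x_1-x_2|\Big)$$
from [7, (6)]. Its four kinks are distinct lines through the origin. Small perturbations of $Z$ preserve the eight sign patterns that occur, and hence coherent orientation. ∎

## 3 The Lower Bound

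### 3.1 Twists

An *$m$-twist* is a PL homeomorphism $T$ of $\mathbb R^2$ with two properties. It is the identity near $0$ and outside a bounded set. The polar angle of $T(re_1)$ has net increase $2\pi m$ as $r$ runs through $(0,\infty)$.

The *cone* of $T$ is the conical homeomorphism of $\mathbb R^3$ given by
$$\widehat T(x,w)=\begin{cases}(w\,T(x/w),\,w),&w>0,\\ (x,w),&w\le0.\end{cases}$$
Given an ANF of $T$, replace $c$ and $b$ by $c\max(w,0)$ and $b\max(w,0)$, and append the output $w$. Since $wT(x/w)\to x$ as $w\downarrow0$, this is an ANF of $\widehat T$ with one more switching variable. Its matrices $J_\sigma$ are block triangular, so it is regular if the original form is.

**Proposition 3.1** (Bounded twisting per switch). *If $T$ is an $m$-twist, then every nonnegative ANF of $\widehat T$ has size $s\ge 2m/33$.*

*Proof.* Let $\Pi:\mathbb R^3\setminus\{0\}\to\mathbb C\cup\{\infty\}$ be radial projection to the unit sphere followed by stereographic projection from $-e_3$. Choose $0<r_0<r_1$ so that $T(x)=x$ for $\|x\|\le r_0$ and for $\|x\|\ge r_1$. Put
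$$\ell(r)=e_3+re_1,\qquad q_1=e_3,\quad q_2=-e_3,\quad q_3=\ell(r_0),\quad q_4=\ell(r_1).$$
For a conical homeomorphism $G$, let $M_G$ be the Möbius transformation that sends $\Pi G(q_1),\Pi G(q_2),\Pi G(q_3)$ to $0,\infty,1$. Then
$$r\mapsto M_G\big(\Pi G(\ell(r))\big),\qquad r_0\le r\le r_1,$$
is a path in $\mathbb C\setminus\{0\}$ starting at $1$. Let $\omega(G)$ be the net change of its argument. This number varies continuously along the path (2).

If $G$ is linear, then $G(\ell)$ projects into a half great circle joining the directions of $G(q_1)$ and $G(q_2)$. This arc corresponds under $M_G$ to the positive real axis, so $\omega(G)=0$. The map $\widehat T$ fixes all four $q_j$, and its path has the same argument as $T(re_1)$. So $\omega(\widehat T)=2\pi m$.

It remains to show that $\omega(P_{i,t})$ changes by at most $33\pi$ for fixed $i$. Put $p_j(t)=P_{i,t}(q_j)$. We have $\omega(P_{i,t})\in\pi\mathbb Z$ exactly when the four unit vectors $p_j/\|p_j\|$ lie on a circle, that is, in an affine plane. Equivalently,
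$$D(t):=\det\begin{bmatrix}p_1&p_2&p_3&p_4\\ \|p_1\|&\|p_2\|&\|p_3\|&\|p_4\|\end{bmatrix}=0 .$$
Expansion along the last row gives $D=\sum_j d_j\|p_j\|$. All $p_j$ move parallel to the one vector $Y_i$, so the cofactors $d_j$ are affine in $t$. The functions $\|p_j\|^2$ are polynomials of degree at most two and are positive on $[0,1]$.

If $D$ vanishes identically, then $\omega$ is constant. Otherwise, consider the Galois extension of $\mathbb R(t)$ generated by the four analytic functions $\|p_j\|$. The field norm of $D$ is a nonzero rational function. It is a product of at most $16$ expressions $\sum_j\pm d_j\|p_j\|$, one of which is $D$. Under analytic continuation each factor is $O((1+|t|)^2)$. The norm is therefore a polynomial of degree at most $32$, and $D$ has at most $32$ zeros in $[0,1]$.

These zeros cut $[0,1]$ into at most $33$ intervals. On each of them $\omega$ changes by at most $\pi$. Summing over $i$ gives $2\pi m\le33\pi s$. ∎

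### 3.2 Twists with Short Evaluation Procedures

**Lemma 3.2.** *For each $k\ge1$ there is a $2^k$-twist with an ANF of size $2k+O(1)$ whose entries are rational with $O(k)$ bits.*

*Proof.* Let $A=\{1\le\|x\|_\infty\le2\}$. Fix a rational PL homeomorphism $E:(\mathbb R/\mathbb Z)\times[0,1]\to A$ with $E(0,r)=(1+r)e_1$, whose first coordinate runs counterclockwise. Define the PL function $\varrho$ by $\varrho(E(\theta,r))=r$, extended by $0$ inside $A$ and by $1$ outside.

Put $\psi(u)=\operatorname{dist}(u,\mathbb Z)$. The map $\gamma(u)=(\psi(u),\psi(u+\frac14))$ is a PL homeomorphism of $\mathbb R/\mathbb Z$ onto a polygon $\Gamma$. Define
$$h\big(E(\theta,r),\gamma(u)\big)=E(\theta+u,r)-E(\theta,r)\quad\text{on }A\times\Gamma,$$
and $h=0$ on $\mathbb R^2\times\{\gamma(0)\}$. The two definitions agree on the overlap.

We extend $h$ to a PL map $\mathbb R^4\to\mathbb R^2$. Triangulate a large cube compatibly with these two polyhedra and with the pieces of $h$. Assign the value $0$ at all other vertices and outside the cube. The maps $h$ and $\varrho$ do not depend on $k$.

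Now let
$$T(x)=x+h\big(x,\gamma(2^k\varrho(x))\big).$$
This is the identity off $A$, and $T(E(\theta,r))=E(\theta+2^kr,r)$. So $T$ is a $2^k$-twist.

The values $\psi(\varrho)$ and $\psi(\varrho+2^{-k-2})$ cost $O(1)$ absolute values, since $0\le\varrho\le1$. Applying the identity
$$\psi(2u)=\tfrac12-\big|2\psi(u)-\tfrac12\big|$$
$k$ times to each of them yields $\gamma(2^k\varrho)$. ∎

These twists are badly conditioned. If we admit large entries, the conditioning can be made almost perfect.

**Lemma 3.3.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $k\geq 1$, some $2^k$-twist $T$ has an ANF of size at most $4k+C_\varepsilon$, and all Jacobians of $T$ and $\widehat T$ lie within $\varepsilon$ of a rotation.*

*Proof.* Rotate $x$ by the angle $\varphi(\log\|x\|)$, where the smooth function $\varphi$ rises slowly from $0$ to $2\pi$ on a bounded interval. Interpolate this map on a fine regular triangulation. The result is coherently oriented of degree one, and is a $1$-twist $\mathrm{id}+g$ with Jacobians within $\varepsilon/2$ of rotations. After scaling, $g$ is supported in $\{4\le\|x\|_\infty\le\lambda\}$ for some $\lambda>4$.

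Put $\tilde g(x,w)=wg(x/w)$ for $w>0$. This function has an ANF of fixed size. With $m=2^k$, the map
$$T(x)=x+\sum_{j=0}^{m-1}\tilde g(x,\lambda^j)$$
is an $m$-twist, because the summands are supported in the disjoint annuli $A_j=\{4\lambda^j\le\|x\|_\infty\le\lambda^{j+1}\}$.

We locate the relevant annulus by bisection. Given $\mu\ge0$, start with $w=1$, and for $i=k-1,\dots,0$ perform
$$w\leftarrow\max\big(w,\min(\lambda^{2^i}w,\ \mu-\lambda^{2^i}w)\big).$$
This step leaves $w$ unchanged if $\mu\le\lambda^{2^i}w$, and multiplies it by $\lambda^{2^i}$ if $\mu\ge2\lambda^{2^i}w$. The result $w(\mu)$ costs $2k$ absolute values.

Call $\mu$ *good* if it lies in none of the intervals $(\lambda^l,2\lambda^l)$, $l\in\mathbb Z$. For good $\mu$ we get $w(\mu)=\lambda^j$, where $j\in\{0,\dots,m-1\}$ is the largest index with $\lambda^j<\mu$, or $j=0$ if there is none. With $\mu=\|x\|_\infty$ we claim that, componentwise,
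$$T(x)=x+\operatorname{median}\big(0,\ \tilde g(x,w(\mu)),\ \tilde g(x,w(\mu/2))\big).$$
If $x\in A_j$, then $\mu$ and $\mu/2$ are both good and both searches return $\lambda^j$. If $x$ lies in none of the annuli, at least one of the two numbers is good. The corresponding value of $\tilde g$ vanishes, and so does the median. This proves the claim and the size bound.

Finally, conjugate $T$ by a dilation so that it is the identity outside a very small ball. The last column of the Jacobian of $\widehat T$ is $(T(\xi)-DT(\xi)\xi,\,1)$, with $\xi=x/w$. It is then within $\varepsilon/2$ of $e_3$. ∎

**Theorem 3.4** (Exponential cost of stability). *Let $k\ge1$.*

1. *For every $n\ge3$ there is a conical homeomorphism $P$ of $\mathbb R^n$ with an ANF of size $2k+O(1)$ such that the following holds. If $F'(x^*;\cdot)=P$ for a PL map $F$, then every ANF of $F$ that is stable at $x^*$ has size at least $2^k/17$.*
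2. *There is a PL homeomorphism of $\mathbb R^2$ with an ANF of size $2k+O(1)$, all of whose regular ANFs have size at least $2^k/17-1$.*

*For any $\varepsilon>0$, both statements hold for maps whose Jacobians lie within $\varepsilon$ of rotations, if $2k+O(1)$ is replaced by $4k+O_\varepsilon(1)$.*

*Proof.* Take $T$ from Lemma 3.2 or 3.3 and put $P=\widehat T\times\mathrm{id}_{\mathbb R^{n-3}}$. By Lemmas 2.2 and 2.4, a stable form of size $s$ yields a nonnegative form of $\widehat T$ of size at most $s$. Proposition 3.1 gives $s\ge2^{k+1}/33>2^k/17$.

For the second statement, a regular form of $T$ of size $s$ yields a nonnegative form of $\widehat T$ of size $s+1$. ∎

**Remark 3.5.** A piecewise smooth function and its model $\lozenge_{x^*}F$ have the same directional derivative at $x^*$. Suppose this derivative is the map $P$ above. Then every evaluation procedure whose model is stable at $x^*$ contains at least $2^k/17$ absolute values, whatever smooth elementals it uses.

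### 3.3 An Upper Bound in the Plane

The singly exponential growth in the second part of Theorem 3.4 is the correct order for maps of this kind.

**Proposition 3.6.** *Let $T$ be a PL homeomorphism of $\mathbb R^2$ that is the identity outside a bounded set. If $T$ has an ANF of size $s\ge1$, then it has a regular ANF of size $2^{O(s)}$.*

*Proof.* The switching variables successively cut a large triangle into at most $2^s$ convex polygons on which $T$ is affine. Triangulate these and surround them by a larger triangle. We obtain a straight-line drawing of a maximal planar graph with $N=O(2^s)$ vertices. Its image under $T$ is a drawing with the same faces and the same outer face.

By [1, Thm. 1], two such drawings are joined by $O(N)$ planarity preserving linear morphs, in each of which all vertices move parallel to one vector. Extend each step affinely over the triangles. Outside, use the affine map determined by the three outer vertices. This writes $T$ as a composition of $O(N)$ positively oriented maps $x\mapsto x+g(x)v$, where $g$ has $O(N)$ affine pieces $g_j$.

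The arrangement $\{g_i=g_j\}$ has $O(N^4)$ chambers, so the max-min form of $g$ has size $O(N^5)$. Each matrix $J_\sigma$ of the resulting ANF is an actual Jacobian $I+v\nabla g_j^\top$. The form is therefore regular, and composition gives a regular ANF of $T$ of size $O(N^6)$. ∎

## 4 Existence of Stable Forms

By Theorem 2.5, existence is a question about linear isotopy classes. We determine these classes for $n\le5$.

### 4.1 Spaces of Homogeneous Maps

We norm homogeneous Lipschitz maps by their Lipschitz constant $\|G\|=\operatorname{ess\,sup}\|DG\|$, and use three sets of such maps on $\mathbb R^n$:

* $\mathcal C$, the closure of the conical maps;
* $\mathcal H$, the bi-Lipschitz homeomorphisms;
* $\mathcal D_n$, the elements of $\mathcal H$ that are $C^1$ off the origin.

For $G\in\mathcal H$ we have $\|G^{-1}\|=\operatorname{ess\,sup}\|(DG)^{-1}\|$, and the contraction principle gives
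$$\|\tilde G-G\|<1/\|G^{-1}\|\quad\Longrightarrow\quad\tilde G\in\mathcal H.\tag{3}$$
Thus $\mathcal H\cap\mathcal C$ is open in $\mathcal C$. Since the conical maps form a dense subspace of $\mathcal C$, the path components of $\mathcal H\cap\mathcal C$ correspond bijectively to the linear isotopy classes.

An element of $\mathcal D_k$ consists of a $C^1$ diffeomorphism of $S^{k-1}$ and a positive radial factor. Hence $\mathcal D_k\simeq\operatorname{Diff}(S^{k-1})$; as usual, the $C^1$ and $C^\infty$ groups have the same weak homotopy type. The inclusion $O(k)\subset\operatorname{Diff}(S^{k-1})$ is a homotopy equivalence for $k\le4$. This is elementary for $k\le2$, and is due to Smale [13] for $k=3$ and to Hatcher [8] for $k=4$. Consequently
$$GL_k(\mathbb R)\subset\mathcal D_k\ \text{ is a weak homotopy equivalence for }k\le4.\tag{4}$$

**Lemma 4.1** (Approximation). *Let $G:\mathbb R^n\to\mathbb R^m$ be homogeneous and Lipschitz. Suppose that for every $x\ne0$, either $G$ is $C^1$ near $x$, or $G'(x;\cdot)$ exists and $G(x+h)=G(x)+G'(x;h)$ for small $h$. Then $G$ is a limit of conical maps in the Lipschitz norm.*

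*Proof.* We write $\mathcal C$ for the set of such limits with any target dimension. A homogeneous map that is $C^1$ on each cone of a fan, apart from the origin, lies in $\mathcal C$. To see this, interpolate it on subdivisions whose cross-sections are small simplices of bounded shape.

Multiplication by a smooth function of $x/\|x\|$ is a bounded operator. It sends conical maps into $\mathcal C$, so it preserves $\mathcal C$. By a partition of unity on the sphere, it suffices to show that $G$ agrees near each $x\neq0$ with an element of $\mathcal C$.

This is clear in the first case. In the second, $g=G'(x;\cdot)$ satisfies $g(h+\alpha x)=g(h)+\alpha G(x)$, so $g=G$ near $x$. A dilation and a translation along $x$ carry any point into that neighborhood. Hence the restriction of $g$ to $x^\perp$ satisfies the hypothesis of the lemma. Induction on $n$ gives $g\in\mathcal C$, the case $n=1$ being trivial. ∎

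In particular, $\mathcal D_n\subset\mathcal H\cap\mathcal C$.

### 4.2 Smoothing Along a Fan

Fix a complete simplicial fan in $\mathbb R^n$ and a generator $a$ for each ray. Write $x=\sum_a\beta_a(x)a$, where the $\beta_a\geq 0$ are the coordinates of $x$ in a cone containing it, and are zero for the other rays. These functions are conical. We write $a\in\tau$ if $a$ is a generator of the cone $\tau$. For $\tau\ne\{0\}$ and $0<\delta\le1$ put
$$U_\tau(\delta)=\{x:\ \beta_{a'}(x)<\delta\beta_a(x)\ \text{ for all }a\in\tau,\ a'\notin\tau\}.$$
This is an open neighborhood of the relative interior $\tau^\circ$, and it meets only cones that contain $\tau$. The sets $U_\tau(\delta)$ and $U_\rho(\delta)$ are disjoint unless one of $\tau,\rho$ is a face of the other.

A homogeneous map $g$ is *$\tau$-invariant* if $g(x+y)=g(x)+g(y)$ for all $x$ and all $y\in\operatorname{span}\tau$. A homogeneous Lipschitz map $G$ is *of class $d$*, with margin $\delta$, if

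* it is $C^1$ off the cones of dimension at most $d$, and
* for each $\tau$ with $1\le\dim\tau\le d$, it agrees on $U_\tau(\delta)$ with a $\tau$-invariant map $G_\tau$.

Necessarily $G_\tau=G'(y;\cdot)$ for $y\in\tau^\circ$. So $G_\tau$ depends continuously on $G$, and lies in $\mathcal H$ if $G$ does. Maps that are linear on the cones of the fan are of class $n-1$ with margin $1$. The elements of $\mathcal H$ of class $0$ form $\mathcal D_n$.

**Lemma 4.2** (Smoothing step). *Let $1\le d<n\le5$. Let $G_t$, $t\in[0,1]$, be a path in $\mathcal H$ of maps of class $d$ with a common margin. Then it is homotopic in $\mathcal H\cap\mathcal C$ to a path $\tilde G_t$ of maps of class $d-1$ with a common margin.*

*If moreover $f_0,f_1\in\mathcal D_n$ satisfy $\|G_i-f_i\|<1/\|f_i^{-1}\|$ for $i=0,1$, then the same inequalities can be arranged for $\tilde G_i$.*

*Proof.* The sets $U_\tau(\delta)$ with $\dim\tau=d$ are disjoint, so we describe the modification in one of them. Put $W=\operatorname{span}\tau$, and write $x=y+v$ with $y=\sum_{a\in\tau}y_aa\in W$ and $v\perp W$. The maps $g_t=(G_t)_\tau$ are $C^1$ off $W$.

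*Step 1: straightening the transversal maps.* Fix a nonzero $v_0\perp W$ and put $B_t=Dg_t(v_0)$. This is a path of invertible matrices with $B_t=g_t$ on $W$. The maps $B_t^{-1}g_t$ lie in the space $\mathcal E$ of maps
$$y+v\mapsto y+p(v)+q(v),$$
where $p:W^\perp\to W$ is homogeneous and $C^1$ off $0$, and $q\in\mathcal D_{n-d}$ acts on $W^\perp$. Since $n-d\le4$, (4) shows that the inclusion of the linear elements into $\mathcal E$ is a weak homotopy equivalence.

We can therefore deform $B_t^{-1}g_t$ into a path of linear maps. Multiplying by $B_t$, we obtain a continuous family $g_t^u\in\mathcal H$, $u\in[0,1]$, of $\tau$-invariant maps that are $C^1$ off $W$, with
$$g_t^0=g_t,\qquad g_t^1\text{ linear},\qquad g_t^u=g_t\ \text{ on }W.$$

Suppose that $f_0,f_1$ are given, and put $\eta_i=\|G_i-f_i\|$. For $y\in\tau^\circ$ and $v\neq0$ we have $Dg_i(v)=DG_i(y+\varepsilon v)$ for small $\varepsilon>0$. Letting $\varepsilon\to0$ gives $\|Dg_i(v)-Df_i(y)\|\le\eta_i$. By convexity, the segment $g_i^u=(1-u)g_i+uB_i$ satisfies
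$$\|Dg_i^u(v)-Df_i(y)\|\le\eta_i\qquad(y\in\tau^\circ,\ v\ne0).\tag{5}$$
It lies in $\mathcal H$ by (3), applied to the linear map $Df_i(y)$. The relative fundamental set of $\mathcal E$ modulo its linear elements is trivial. So we may choose the family $g_t^u$ to equal these segments for $t=0,1$.

Finally, interpolate linearly in $u$ on a fine grid, and reparametrize $u$ so that the motion is stationary at the grid points. All the above properties persist, and $\partial_ug_t^u$ is now continuous in $(t,u)$. It is $\tau$-invariant and vanishes on $W$, so
$$\|\partial_ug_t^u(x)\|\le C\|v\|.\tag{6}$$

*Step 2: inserting the deformation.* Choose a smooth probability density $\phi$ supported in $[1,2]^d$. For $y\in\tau^\circ$ put
$$w(y)=\int\min_{a\in\tau}(\xi_ay_a)\,\phi(\xi)\,d\xi .$$
This function is smooth, homogeneous and Lipschitz, and it lies between $\min_ay_a$ and $2\min_ay_a$. A coordinate exceeding $2\min_ay_a$ can be omitted from the minimum in the integral.

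Choose $\delta'\in(0,1)$ so small that
$$R=\{y+v:\ y\in\tau^\circ,\ \|v\|\le\delta'w(y)\}\subset U_\tau(\delta).$$
This is possible because the $\beta_a$ are Lipschitz. For a small $\kappa>0$, take a smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le\kappa$ that equals $1$ near $-\infty$ and $0$ on $[\log\delta',\infty)$. Put
$$u(x)=\chi\big(\log(\|v\|/w(y))\big)\quad\text{on }R,$$
with $u=1$ on $\tau^\circ$ and $u=0$ off $R$. For $\theta\in[0,1]$ define
$$e_t^\theta(x)=g_t^{\theta u(x)}(v)-g_t(v).$$
Let $G_t^\theta$ be $G_t$ plus these corrections, summed over all $d$-dimensional cones. Each correction is $O(\|v\|)$, and is therefore continuous also along the boundary of $\tau$. It is $C^1$ off $\tau$.

On $R$ we have $G_t^\theta(x)=g_t^{\theta u(x)}(x)$. Moreover $\|\nabla u\|\le C'\kappa/\|v\|$ on $R\setminus\tau$. So (6) gives
$$DG_t^\theta(x)=(Dg_t^{\theta u(x)})(v)+O(\kappa)\qquad\text{on }R\setminus\tau,\tag{7}$$
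uniformly in $t$ and $\theta$. The error term is $\theta\,\partial_ug_t^{\theta u(x)}(x)\nabla u(x)^\top$. It follows that $G_t^\theta$ is Lipschitz and depends continuously on $(t,\theta)$ in the Lipschitz norm.

For small $\kappa$, the inverses of the matrices $DG_t^\theta$ are bounded by some constant $M$. Whenever $G_t^\theta\in\mathcal H$, the open ball of radius $1/M$ about it lies in $\mathcal H$, by (3). Starting from $\theta=0$, we conclude that $G_t^\theta\in\mathcal H$ for all $\theta$.

*Step 3: behavior along lower-dimensional cones.* Let $1\le\dim\rho<d$. If $\rho$ is not a face of $\tau$, then $e_t^\theta=0$ on $U_\rho(\delta)$.

Let $\rho$ be a face of $\tau$, let $x\in U_\rho(\delta'')$, and put $\mu=\min_{a\in\rho}\beta_a(x)$. Then
$$y_a=\beta_a(x)+O(\delta''\mu)\quad(a\in\rho),\qquad y_{a'}=O(\delta''\mu)\quad(a'\in\tau\setminus\rho).$$
For small $\delta''$ we thus have $y_a>2|y_{a'}|$ for all such $a$ and $a'$. So the coordinates $y_a$ with $a\in\rho$ can be omitted both from $w$ and from the condition $y\in\tau^\circ$. On $U_\rho(\delta'')$ the correction is then given by a formula in $v$ and the $y_{a'}$ alone, which defines a $\rho$-invariant map. The number $\delta''$ is independent of $t$ and $\theta$.

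Near $\tau^\circ$ we have $G_t^\theta=g_t^\theta$. Lemma 4.1 now gives $G_t^\theta\in\mathcal C$. Since $g_t^1$ is linear, the maps $\tilde G_t=G_t^1$ are of class $d-1$ with a common margin.

*Step 4: the endpoints.* On $R$, the difference $Df_i(x)-Df_i(y)$ tends uniformly to zero with $\delta'$. By (5) and (7), $\|\tilde G_i-f_i\|$ exceeds $\eta_i$ by arbitrarily little if $\delta'$ and $\kappa$ are small. The strict inequalities are therefore preserved. ∎

### 4.3 Dimensions up to Five

**Proposition 4.3.** *For $n\le5$, the inclusion $\mathcal D_n\subset\mathcal H\cap\mathcal C$ induces a bijection of path components. The linear isotopy classes of conical homeomorphisms of $\mathbb R^n$ thus correspond to the elements of $\pi_0\operatorname{Diff}(S^{n-1})$.*

*Proof.* Every component of $\mathcal H\cap\mathcal C$ contains a conical map, which is of class $n-1$ for a suitable fan. Applying Lemma 4.2 to the constant path, for $d=n-1,\dots,1$, connects this map to $\mathcal D_n$.

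Now let $f_0,f_1\in\mathcal D_n$ lie in the same component of $\mathcal H\cap\mathcal C$. Choose conical maps $P_i$ with $\|P_i-f_i\|<1/\|f_i^{-1}\|$. By (3) they lie in that component too, so they are linearly isotopic. All maps of the isotopy are linear on the cones of one simplicial fan. Repeated use of Lemma 4.2 gives a path in $\mathcal D_n$ whose endpoints satisfy the same two inequalities. By (3), segments in $\mathcal D_n$ join these endpoints to $f_0$ and $f_1$. ∎

**Theorem 4.4** (Existence of stable forms).

1. *For $n\le4$, every conical homeomorphism of $\mathbb R^n$ has a regular ANF.*
2. *Every conical homeomorphism of $\mathbb R^5$ has a regular ANF if and only if every orientation preserving diffeomorphism of $S^4$ is smoothly isotopic to the identity.*
3. *If some such diffeomorphism is not smoothly isotopic to the identity, then for every $n\ge5$ there is a conical homeomorphism $P$ of $\mathbb R^n$ with the following property. No PL map $F$ with $F'(x^*;\cdot)=P$ has an ANF, of any size, that is stable at $x^*$.*

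*Proof.* Let $n\le5$. By Theorem 2.5 and Proposition 4.3, all conical homeomorphisms have regular forms exactly when every component of $\mathcal D_n$ contains a linear map. For $n\le4$ this holds by (4). For $n=5$ it says that $\operatorname{Diff}^+(S^4)$ is connected.

Suppose that this group is disconnected. Then some orientation preserving conical homeomorphism $P_5$ of $\mathbb R^5$ is not linearly isotopic to a linear map. By Lemma 2.3 it has no nonnegative ANF. Lemmas 2.4 and 2.2 give the last claim for $P=P_5\times\mathrm{id}_{\mathbb R^{n-5}}$. ∎

**Remark 4.5.** Gabai, Gay and Hartman have announced that $\operatorname{Diff}^+(S^4)$ is disconnected [4, Thm. 0.11], with the proof deferred to a sequel. Their result would make the third part unconditional. None of our proofs uses it.

## 5 Conclusion and Final Remarks

Stability restricts the function as well as its evaluation procedure. From dimension three on, the step from local bijectivity to stability can force an exponential increase in the number of absolute values, even for nearly isometric models. No rewriting of polynomial size can therefore bring all locally bijective problems under the uniqueness criterion of [12]. Whether rewriting is always possible in dimension five is decided by the smooth mapping class group of $S^4$.

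Our lower bound concerns representations. It does not say that the roots of our examples are hard to compute, and it leaves room for other ways of making the Newton step unambiguous.

Two quantitative questions remain. For planar homeomorphisms that equal the identity outside a bounded set, the worst-case size of a regular form lies between $2^{s/2-O(1)}$ and $2^{6s+O(1)}$, and we do not know the correct exponent. In dimensions three and four, the proof of Theorem 4.4 gives no bound in terms of $s$ at all.
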